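# TILE: Learning Multivariate Piecewise Polynomials at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-piece histogram on the line can be learned to $\ell_1$ distance $\varepsilon$ from $\Theta(k/\varepsilon^2)$ samples. In higher dimensions, the known upper bounds exceed this by at least a factor $\log k$, even for axis-parallel cells. We close the gap in every fixed dimension $d$. We present TILE, an estimator that competes with all densities made of degree-$r$ polynomials on $k$ arbitrary disjoint simplices. Its statistical rate is the optimal $\sqrt{k\binom{r+d}{d}/n}$, its approximation factor is arbitrarily close to the optimal $2$, and it needs neither $k$ nor $r$. The rate is beyond the reach of VC theory: for $d\ge3$, the relevant VC dimension is $\Omega(k\log k/\log\log k)$. Nor does it follow from counting parameters: if the cells may overlap, the factor $\log k$ is necessary already in the plane. Our results concern sample size, not running time.

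## 1 Introduction

### 1.1 Background

Many density estimators cut space into cells and fit a simple function on each. Examples include histograms, density trees, and finite-element estimates. When the cells are chosen from the data, it is natural to ask how many samples that choice costs.

Let $f$ be an unknown density on $\mathbb R^d$, and let $\mu_n$ be the empirical measure of $n$ independent samples. We write $f(A)=\int_Af$. For a class $\mathcal C$ of densities, the approximation error and the minimax rate are

$$\mathrm{OPT}_{\mathcal C}(f)=\inf_{g\in\mathcal C}\|f-g\|_1,\qquad \mathcal R_n(\mathcal C)=\inf_{\hat f}\sup_{f\in\mathcal C}\mathbb E\|\hat f-f\|_1 .$$

An estimator has *factor* $\alpha$ and *statistical rate* $\varepsilon_n$ if $\mathbb E\|\hat f-f\|_1\le\alpha\,\mathrm{OPT}_{\mathcal C}(f)+\varepsilon_n$ for all $f$.

Call an open $d$-dimensional simplex a *cell*. Let $\mathcal P_{k,r}$ consist of the densities $\sum_j P_j1_{R_j}$, where the $R_j$ are at most $k$ disjoint cells and the $P_j$ are polynomials of total degree at most $r$. Each polynomial has

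$$v=v_r=\binom{r+d}{d}$$

coefficients. The cells may have any location, size and shape, and there is no bound on the height of the density. Up to a null set, a box is a union of $d!$ cells, so $k$-box histograms belong to $\mathcal P_{d!k,0}$. Pieces that are polytopes with boundedly many facets are covered in the same way.

For $d=1$, the minimax rate is $\Theta(\sqrt{kv/n})$ [1, 7]. For general $d$, the minimum distance estimate [10, 20] has factor 3 and rate $O(\sqrt{V/n})$, where $V$ is the VC dimension of the *Yatracos class* $\{\{g>g'\}:g,g'\in\mathcal P_{k,r}\}$. For fixed $d$ and $r$, standard bounds give $V=O(k\log k)$. Two questions remain.

- **Q1:** The known lower bound is of order $\sqrt{k/n}$. For $d\ge2$, many differently shaped cells of the same volume pass through each point. Does choosing among them cost a growing number of samples per cell?
- **Q2:** No estimator has a factor below 2, even for two-piece histograms on the line [8]. Can this factor be approached in every dimension at the optimal rate, without knowing $k$ or $r$?

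We show that the choice costs only a constant per cell, and that the answer to Q2 is yes.

Section 2 replaces cells by discrete codes, and Section 3 counts the sets of codes that disjoint cells can produce. Section 4 describes the two routines that form TILE. Section 5 compares it with earlier estimators. All proofs are in the appendices.

### 1.2 Relation to Prior Work

Chan, Diakonikolas, Servedio and Sun [7, 8] studied agnostic learning of univariate piecewise polynomials. Acharya, Diakonikolas, Li and Schmidt [1] obtained the optimal rate in near-linear time. Hao, Jain, Orlitsky and Ravindrakumar [12] approached factor 2 and treated an unknown number of pieces. These works use the fact that two partitions of the line into $k$ intervals have a common refinement of size $O(k)$. In the plane, the refinement can have $k^2$ cells.

The closest multivariate work is by Diakonikolas, Li and Schmidt [11]. They give a fast constant-factor algorithm for axis-parallel histograms, with $(k/\varepsilon^2)\,\mathrm{polylog}(k/\varepsilon)$ samples in fixed dimension. To our knowledge, no bound of order $k/\varepsilon^2$ was known in general dimension, even with unlimited computation and with $f$ in the class.

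We use several earlier ideas. Our encoding is the Kleitman–Winston procedure for counting independent sets [13]. Its geometric input plays the role that the crossing lemma plays in counting crossing-free graphs [2]. Judging a candidate only by tests that involve it appears in [16] and [3]. Bousquet, Kane and Moran [6] obtain factor 2 by a minimax argument, which finds a density about as close to every candidate as the truth is. Their result and its near-optimal version [5] concern finite classes, whereas $\mathcal P_{k,r}$ has no finite $\ell_1$ cover at small radii. We follow their plan with smoothed tests. Finally, superlinear VC bounds are known for unions of overlapping halfspaces [9]. Our VC lower bound holds for disjoint cells.

### 1.3 Main Results

Throughout, $C$ and $c$ denote positive constants that depend only on $d$ and may change between occurrences.

For a density $h$ and a family $\mathcal G$ of densities, let $\mathcal A(h,\mathcal G)$ consist of the sets $\{g>h\}$ and $\{g\ge h\}$ for $g\in\mathcal G$. Our first result controls these sets when the samples come from $h$ itself.

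**Theorem 1.** *Let $h$ be any density on $\mathbb R^d$ and let $\mathcal G\subseteq\mathcal P_{k,r}$ be countable. For $n$ samples from $h$,*

$$\mathbb E\sup_{A\in\mathcal A(h,\mathcal G)}|\mu_n(A)-h(A)|\le C\sqrt{kv/n}.$$

This restricted form of uniform convergence suffices for agnostic learning.

**Theorem 2.** *Given $\gamma\in(0,1]$ and $n$ samples from any density $f$, TILE outputs a density $\hat f$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\hat f-f\|_1\le\inf_{k\ge1,\,r\ge0}\left((2+\gamma)\,\mathrm{OPT}_{\mathcal P_{k,r}}(f)+\frac C\gamma\sqrt{\frac{kv_r}{n}}\right)+3\sqrt{\frac{\log(1/\delta)}n}.$$

**Corollary 3.**

*(a) For $k$-box histograms on $\mathbb R^d$, or on a $d$-dimensional grid of any size, $C(k/\gamma^2+\log(1/\delta))/\varepsilon^2$ samples suffice for error $(2+\gamma)\mathrm{OPT}+\varepsilon$ with probability $1-\delta$.*

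*(b) Every nonempty $\mathcal C\subseteq\mathcal P_{k,r}$ has an estimator with values in $\mathcal C$, factor 3, and rate $C\sqrt{kv/n}$.*

The last theorem shows that the rate is optimal, that it cannot be deduced from the VC dimension, and that it requires disjointness.

**Theorem 4.** *There is $k_0=k_0(d)$ such that the following hold for all $k\ge k_0$.*

*(a) For all $r$ and $n$, $\ \mathcal R_n(\mathcal P_{k,r})\ge c\min\{1,\sqrt{kv/n}\}$. For $r=0$, this holds already for box histograms.*

*(b) If $d\ge3$, the Yatracos class of $\mathcal P_{k,0}$ has VC dimension at least $c\,k\log k/\log\log k$.*

*(c) For mixtures of $k$ uniform densities on possibly overlapping triangles in $\mathbb R^2$, the minimax rate is at least $c\min\{1,\sqrt{k\log k/n}\}$.*

Theorems 2 and 4(a) give $\mathcal R_n(\mathcal P_{k,r})=\Theta_d(\min\{1,\sqrt{kv/n}\})$ for $k\ge k_0$.

## 2 Cells and Codes

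Let $|S|$ be the volume of a cell $S$, and let $\lambda S$ be its dilation by $\lambda$ about its centroid. Two cells $R,S$ are *$\eta$-close* if $(1-\eta)S\subseteq R\subseteq(1+\eta)S$ and the same holds with $R$ and $S$ exchanged. Define the *overlap*

$$\mathrm{ov}(S,S')=\frac{|S\cap S'|}{\max\{|S|,|S'|\}}.$$

Both notions are affine invariant. For $\eta\in(0,1)$, fix a maximal family $\mathcal S_\eta$ of cells in which no two distinct members are $\eta$-close. By maximality, every cell is $\eta$-close to a member. Put $a=d(d+1)^2$.

**Lemma 5.** *For every cell $S$ and every $\omega>0$, at most $(C/(\omega\eta))^a$ cells $S'\in\mathcal S_\eta$ satisfy $\mathrm{ov}(S,S')\ge\omega$.*

For the rest of this section and the next, fix a density $h$ and a number $q>0$. The *height* of a cell $R$ is the number $H(R)\in2^{\mathbb Z}$ with $q/2<H(R)|R|\le q$. Its *mass* is

$$m(R)=h\big(R\cap\{h\le H(R)\}\big)\le q .$$

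Let $p_i=2^{-i}q$. A cell of positive mass has *level* $i\ge0$ if $p_i/2<m(R)\le p_i$.

Lighter cells will be described more precisely. Define $\eta_i$ by

$$\Big(\frac{1+\eta_i}{1-\eta_i}\Big)^d=1+2^{-i-2},$$

so that $\eta_i\ge c2^{-i}$. For each level-$i$ cell $R$, fix an $\eta_i$-close cell $S\in\mathcal S_{\eta_i}$, and call $e=(S,H(R))$ the *code* of $R$. Let $\mathcal V_i$ be the set of codes of level-$i$ cells. For $e=(S,H)\in\mathcal V_i$, write $S^\pm=(1\pm\eta_i)S$, and define the inner and outer sets

$$I_e=S^-\cap\{h\le H\},\qquad O_e=S^+\cap\{h\le H\}.$$

**Lemma 6.** *Each $S$ occurs in at most two codes of $\mathcal V_i$. For $e=(S,H)$ and $e'=(S',H')$ in $\mathcal V_i$,*

$$p_i/4\le h(I_e)\le p_i,\qquad h(O_e)\le2p_i,\qquad h(I_e\cap I_{e'})\le2q\cdot\mathrm{ov}(S,S').$$

The last inequality is the reason for discarding the region where $h$ exceeds the height. Without this truncation, $h$ could concentrate on the small intersection of two very different cells.

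## 3 The Encoding Routine

Call two codes $(S,H),(S',H')\in\mathcal V_i$ *adjacent* if $S^-\cap S'^-\ne\emptyset$. In particular, every code is adjacent to itself. A set of codes is *independent* if no two distinct members are adjacent. Since $S^-$ lies inside the cell it encodes, disjoint level-$i$ cells have distinct codes that form an independent set.

In a large collection of codes, the inner sets must share a large amount of mass. By Lemmas 5 and 6, few pairs share much, so many pairs must intersect.

**Lemma 7.** *Let $K=C4^{ia}p_i^{-(a+1)}$, with $C$ large enough. Every set $U\subseteq\mathcal V_i$ of finite size $M\ge1$ contains a code adjacent to at least $M(M/K)^{1/a}$ members of $U$. In particular, $|\mathcal V_i|\le K$.*

The routine ENC, used only in the analysis, encodes an independent set $T$. It starts from $U=\mathcal V_i$ and repeats the following until $U$ is empty.

1. Select the code $e\in U$ with the most neighbors in $U$, breaking ties by a fixed order.
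2. If $e\notin T$, delete $e$ from $U$.
3. If $e\in T$, record the integer $|U|$, and delete all neighbors of $e$ from $U$.

The recorded integers determine $T$, and Lemma 7 forces them to decrease quickly. This gives the following count.

**Lemma 8.** *For every $t\ge1$, the number of independent $t$-subsets of $\mathcal V_i$ is at most $\exp\big(C(t(i+1)+e^{-i}/q)\big)$.*

For example, if $q$ is of order $1/k$, then $k$ disjoint cells of level 0 can be described by $O(k)$ bits in total. Describing each cell separately can take $\Theta(k\log k)$ bits.

## 4 The Score and Fit Routines

Write $\mathrm{TV}(h,u)=\frac12\|h-u\|_1$, which equals $\int(h-u)_+$ for densities. Fix a countable $\ell_1$-dense subset $\mathcal G_{k,r}$ of each $\mathcal P_{k,r}$, and let $\mathcal G$ be their union. Put $\theta=\gamma/2$ and

$$\mathrm{pen}(g)=\frac{C_0}{\theta}\min\Big\{\sqrt{kv_r/n}:g\in\mathcal G_{k,r}\Big\},$$

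where $C_0=C_0(d)$ is chosen in Appendix D.1. TILE scores each candidate, and then fits a density whose distance from every candidate is bounded in terms of that candidate's score.

### 4.1 The SCORE Routine

Let $h\in\mathcal G$, let $\pi$ be a finitely supported distribution on $\mathcal G$, and let $\lambda,\tau\in[0,1]$. The *rank* of $h$ at $x$ is

$$\rho_{h,\pi,\lambda}(x)=(1-\lambda)\,\pi\{g:g(x)>h(x)\}+\lambda\,\pi\{g:g(x)\ge h(x)\}.$$

With $\chi(z)=\min\{1,\max\{0,1-z\}\}$, define the $[0,1]$-valued test

$$\varphi_{h,\pi,\lambda,\tau}(x)=\chi\!\left(\frac{\rho_{h,\pi,\lambda}(x)-(1-\theta)\tau}{\theta}\right).$$

SCORE returns

$$s(h)=\sup_{\pi,\lambda,\tau}\left(\int\varphi_{h,\pi,\lambda,\tau}\,h-\int\varphi_{h,\pi,\lambda,\tau}\,d\mu_n-\mathbb E_{g\sim\pi}\mathrm{pen}(g)\right).$$

By continuity, rational parameters give the same supremum, so $s(h)$ is measurable. Each test is a Lipschitz function of an average of indicators of the sets in Theorem 1. This yields the next bound.

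**Lemma 9.** *For each fixed $h\in\mathcal G$, with probability at least $1-\delta$,*

$$s(h)\le\mathrm{TV}(h,f)+\frac{C}{\theta\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

### 4.2 The FIT Routine

Assign to each candidate the radius $b(h)=(s(h)+\mathrm{pen}(h))/(1-\theta)$.

**Lemma 10.** *For every sample, some density $u$ satisfies $\mathrm{TV}(h,u)\le b(h)$ for all $h\in\mathcal G$.*

Fix a sequence of densities that is $\ell_1$-dense among all densities. FIT returns its first member $\hat f$ with $\mathrm{TV}(h,\hat f)\le b(h)+1/n$ for all $h\in\mathcal G$. By Lemma 10, this defines a measurable estimator, which is the output of TILE.

## 5 Comparison and Limitations

The table compares the guarantees for histograms in fixed dimension, at constant confidence.

| | Minimum distance [10, 20] | [11] | TILE |
|---|---|---|---|
| Cells | simplices or boxes | axis-parallel boxes | simplices or boxes |
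| Samples | $O(k\log k/\varepsilon^2)$ | $(k/\varepsilon^2)\,\mathrm{polylog}(k/\varepsilon)$ | $O(k/(\gamma\varepsilon)^2)$ |
| Factor | $3$ | $O(1)$ | $2+\gamma$ |
| Needs $k$ | yes | yes | no |
| Running-time guarantee | no | yes | no |

TILE is defined by an infinite optimization, and we do not know whether its sample bound can be achieved in polynomial time. We have also not optimized the dependence of $C$ on $d$.

---

## Appendix A. Introduction

Besides symmetrization, McDiarmid's inequality and Sauer's lemma, we use the following facts. The $\sigma_j$ are independent uniform signs, and all index families are countable.

- **VC bound** [4, 10]. For a class of VC dimension at most $V\ge1$ and fixed points $x_1,\dots,x_m$, we have $\mathbb E\sup_A|\sum_j\sigma_j1_A(x_j)|\le C\sqrt{Vm}$.
- **Talagrand's inequality** [4]. Let the samples come from $h$, and let $Z=\sup_A|\mu_n(A)-h(A)|$ over sets with $h(A)\le w$. Then $Z\le C(\mathbb EZ+\sqrt{wx/n}+x/n)$ with probability at least $1-e^{-x}$.
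- **Contraction** [15, 17]. If $\chi$ is 1-Lipschitz, then $\mathbb E\sup_\xi[\beta(\xi)+\sum_j\sigma_j\chi(z_j(\xi))]\le\mathbb E\sup_\xi[\beta(\xi)+\sum_j\sigma_jz_j(\xi)]$.
- **Komlós's theorem** [14]. Every bounded sequence in $L^1$ has a subsequence whose Cesàro means converge almost everywhere.
- **Fano's inequality** [19]. Suppose $M$ densities are pairwise at $\ell_1$ distance at least $\alpha$, and each has $\chi^2$-divergence at most $\beta$ from a common density. If $n\beta+\log2\le\frac12\log M$, their minimax risk is at least $\alpha/4$.

### A.1 Proof of Theorem 1

We may assume $kv\le n$.

**Step 1: Equalizing the cells.** Let $P\ge0$ be a polynomial of degree at most $r$ on a cell $R$, with maximum at $x_0\in\overline R$. For $y\in R$, Markov's polynomial inequality bounds the derivative of $s\mapsto P(x_0+s(y-x_0))$ on $[0,1]$ by $2r^2P(x_0)$ in absolute value. Hence $P\ge P(x_0)/2$ on the copy of $R$ shrunk toward $x_0$ by the factor $(2r+2)^{-2}$. It follows that

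$$|R|\sup_RP\le W\int_RP,\qquad W=2(2r+2)^{2d}.$$

Since $v\ge r+1$, we have $\log W\le Cv$.

For $g\in\mathcal G$, discard the cells $R_j$ with $g(R_j)=0$. Split each other $R_j$ into $\lceil kg(R_j)\rceil$ cells of equal volume by subdividing one edge. This gives at most $2k$ disjoint cells, each with $|R|\sup_Rg\le W/k$. Apply Sections 2 and 3 with $q=2W/k$. Then $g<H(R)$ on each of these cells. For $A=\{g>h\}$ or $A=\{g\ge h\}$, we get

$$A\cap R\subseteq R\cap\{h\le H(R)\}.\tag{1}$$

As $\mathcal G$ is countable, almost surely no sample lies in $\{h=0\}$, on a cell boundary, or in the right side of (1) for a cell of mass zero. Therefore $\mu_n(A)-h(A)$ is the sum of the deviations on the sets $A\cap R$ with $m(R)>0$.

If $g$ has $t_i$ cells of level $i$, disjointness gives

$$\sum_it_i\le2k,\qquad\sum_it_ip_i\le2 .\tag{2}$$

We also have $t_ip_i\le4W2^{-i}$. Use (2) for $i\le\lceil\log_2W\rceil$ and this bound for larger $i$. The result is

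$$\sum_i(i+1)t_ip_i\le C\log W\le Cv.\tag{3}$$

**Step 2: A fixed set of codes.** Fix an independent set $T\subseteq\mathcal V_i$ of size $t\ge1$. Consider all $g$ whose level-$i$ cells have code set $T$. For each such $g$ and both choices of $A$, intersect $A$ with the union of those cells. Let $Z_T$ be the supremum of $|\mu_n-h|$ over the resulting sets.

By (1), each of these sets is a disjoint union of $t$ pieces, one inside each $O_e$ with $e\in T$. Its $h$-measure is at most $2tp_i$ by Lemma 6.

Each piece has the form $R\cap\{P>h\}$ or $R\cap\{P\ge h\}$. The functions $P-h$ lie in a vector space of dimension at most $v+1$, and cells have VC dimension at most $C$. So the pieces have VC dimension at most $Cv$. For a fixed $e$, symmetrize, apply the VC bound to the samples that fall in $O_e$, and use Jensen's inequality. The expected largest deviation of a piece inside $O_e$ is then at most $C\sqrt{v\,h(O_e)/n}$. Summing over $e\in T$,

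$$\mathbb EZ_T\le Ct\sqrt{vp_i/n}.\tag{4}$$

By Lemma 8 and $1/q\le k$, there is $C_1=C_1(d)\ge1$ such that, with

$$x_{i,t}=C_1\big(t(i+1)+ke^{-i}\big),$$

there are at most $\exp(x_{i,t}-t(i+1))$ choices of $T$. Let $z\ge1$ and

$$i_0=\lceil2\log_2(2enq)\rceil\le C\big(v+\log(n/k)\big).$$

For $i\le i_0$, Talagrand's inequality and (4) show that, except with probability $e^{-zx_{i,t}}$,

$$Z_T\le Cz\left(t\sqrt{\frac{vp_i}n}+\sqrt{\frac{tp_ix_{i,t}}n}+\frac{x_{i,t}}n\right).\tag{5}$$

For $i>i_0$, let $Y$ be the number of samples in $\bigcup_{e\in T}O_e$. It is binomial, with mean at most $2ntp_i\le t2^{-i/2}/e$. Take $y=3zx_{i,t}/i\ge t$. Then

$$\Pr[Y\ge y]\le(e\,\mathbb EY/y)^y\le2^{-iy/2}\le e^{-zx_{i,t}}.$$

Since $Z_T\le\max\{Y,\mathbb EY\}/n$, except with this probability,

$$Z_T\le Cz\,(t+ke^{-i})/n.\tag{6}$$

**Step 3: Summing the levels.** By a union bound, (5) and (6) hold for all $i$, $t$ and $T$, except with probability

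$$\sum_{i\ge0,\,t\ge1}e^{-zt(i+1)}\le Ce^{-z}.$$

On this event, take any $g$ and sum over its nonempty levels. By Cauchy–Schwarz, (2) and (3),

$$\sum_it_i\sqrt{p_i}\le2\sqrt k,$$

$$\sum_i\sqrt{t_ip_ix_{i,t_i}}\le C\sum_it_i\sqrt{(i+1)p_i}+C\sum_i\sqrt{ke^{-i}}\le C\sqrt{kv}.$$

The last terms of (5), together with the terms (6), sum to at most

$$\frac{Ck(i_0+1)}n\le C\Big(\frac{kv}n+\frac kn\log\frac nk\Big)\le C\sqrt{\frac{kv}n}.$$

So the supremum in the theorem exceeds $Cz\sqrt{kv/n}$ with probability at most $Ce^{-z}$. Integrating over $z$ completes the proof. ∎

### A.2 Proof of Theorem 2

Choose $k$, $r$ and $h\in\mathcal G_{k,r}$, independently of the sample, that attain the infimum in the theorem to within $1/\sqrt n$. Then

$$\mathrm{TV}(\hat f,f)\le\mathrm{TV}(h,f)+\frac{s(h)+\mathrm{pen}(h)}{1-\theta}+\frac1n.$$

Apply Lemma 9, use $1/(1-\theta)\le1+\gamma\le2$, and multiply by 2. ∎

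### A.3 Proof of Corollary 3

(a) On $\mathbb R^d$, apply Theorem 2 with $\mathcal P_{d!k,0}$. On a grid, add an independent uniform point of $[0,1)^d$ to each sample. This preserves $\ell_1$ distances and maps box histograms to box histograms. Run TILE and map its output back by rounding down, sending points outside the grid to a fixed grid point. This map cannot increase the error.

(b) Let $\mathcal G'$ be a countable dense subset of $\mathcal C$, and put

$$s_0(h)=\sup_{A\in\mathcal A(h,\mathcal G')}|h(A)-\mu_n(A)|.$$

Output the first $\hat h\in\mathcal G'$ with $s_0(\hat h)\le\inf_{\mathcal G'} s_0+1/n$.

Fix $h\in\mathcal G'$. The set $\{\hat h>h\}$ lies in $\mathcal A(h,\mathcal G')$, and its complement lies in $\mathcal A(\hat h,\mathcal G')$. Hence

$$\mathrm{TV}(\hat h,h)\le s_0(\hat h)+s_0(h)\le2s_0(h)+1/n.$$

Couple each sample with a sample from $h$ so that they differ with probability $\mathrm{TV}(h,f)$. Replacing one sample changes $s_0(h)$ by at most $1/n$. Theorem 1 therefore gives $\mathbb Es_0(h)\le\mathrm{TV}(h,f)+C\sqrt{kv/n}$. The triangle inequality completes the proof. ∎

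### A.4 Proof of Theorem 4

**(a)** Let $m=\max\{1,\lfloor(r+d)/(2d)\rfloor\}$, so that $m^d\ge cv$. Let $x_1,\dots,x_m$ be the zeros of the Chebyshev polynomial $T_m$. The Hermite–Fejér polynomials

$$u_j(x)=(1-xx_j)\left(\frac{T_m(x)}{m(x-x_j)}\right)^2$$

are nonnegative on $[-1,1]$, sum to 1, and satisfy $u_j(x_j)=1$ [18]. Their degree is at most $2m-1$, and is 0 when $m=1$.

Let $u_J$ range over the $d$-fold tensor products of those $u_j$ with $|x_j|\le3/4$. There are at least $cm^d$ of them, each of total degree at most $r$. Bernstein's inequality gives $|u_j'|\le Cm$ on $[-7/8,7/8]$. Hence $u_J\ge3/4$ on a cube $Q_J$ of volume $cm^{-d}$. These cubes are disjoint because $\sum_Ju_J\le1$.

Take $\ell=\lfloor k/(2\,d!)\rfloor$ pairs of disjoint translates of $[-1,1]^d$. For signs $\sigma=(\sigma_{l,J})$ and $\varepsilon\le1$, let $f_\sigma$ be proportional to $1\pm\varepsilon\sum_J\sigma_{l,J}u_J$ on the two cubes of pair $l$. Then $f_\sigma\in\mathcal P_{k,r}$, and its $\chi^2$-divergence from the uniform density on these cubes is at most $\varepsilon^2$.

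On $Q_J$, the sum has sign $\sigma_{l,J}$ and magnitude at least $1/2$. The Gilbert–Varshamov bound therefore gives $e^{ckv}$ of these densities at pairwise distance at least $c\varepsilon$. Apply Fano's inequality with $\varepsilon=c\min\{1,\sqrt{kv/n}\}$.

**(b)** Let $m\ge2$ be the least integer with $m^3\ge30Lk$, where $L=\lceil6\log m\rceil$. Put

$$Y=\{0,\dots,L-1\}\times\{0,\dots,Lm-1\}^3\subset\mathbb R^4 .$$

Then $|Y|\le CL^5k$ and $\log m=\Theta(\log k)$. For $x,u\in\{0,\dots,m-1\}^3$, consider the segment $\{(t,x+tu):0\le t\le L-1\}$. There are $m^6$ segments, and each contains $L$ points of $Y$.

A uniformly random segment $(x,u)$ meets a fixed segment $(x',u')$ only if $x-x'=t(u'-u)$ for some $t\in[0,L-1]$. For $u\ne u'$, at most $L\gcd(u'-u)$ values of $x$ qualify. For $u=u'$, one value does. An integer $j\le m$ divides all three coordinates of $u'-u$ with probability at most $(2/j)^3$. So the segments meet with probability at most

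$$\frac L{m^3}\Big(1+\sum_{j\ge1}\frac8{j^2}\Big)\le\frac{15L}{m^3}\le\frac1{2k}.$$

Choose $k$ segments in turn, each uniformly among those disjoint from the earlier ones. At least $m^6/2$ are always available. Given the past, a choice passes through a specified point of $Y$ with probability at most $2/m^3$. Let $Z\subseteq Y$ be the set of covered points.

An unchosen segment meets each chosen segment at most once. If all its $L$ points lie in $Z$, they are therefore covered by $L$ different choices. This has probability at most $(2k/m^3)^L\le15^{-L}$. Since $m^6\le e^L$, with probability at least $1/2$ it happens for no unchosen segment, and then $Z$ determines the chosen family. Each family has probability at most $k!(2/m^6)^k\le m^{-3k}$. Hence at least $m^{3k}/2$ distinct sets $Z$ occur.

A generic linear map $\mathbb R^4\to\mathbb R^3\subseteq\mathbb R^d$ is injective on the union of $Y$ and all the segments. Indeed, the scalar multiples of differences of points in this union form a set of dimension at most 3. After projecting, enclose the $k$ segments in thin disjoint cells that contain no further point of $Y$. Let $g$ be uniform on these cells, and let $g'$ be uniform on a distant cell. Then $\{g>g'\}\cap Y=Z$.

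Let $V$ be the VC dimension. Small cells around $k$ points show that $V\ge k$. If $V\ge|Y|$, we are done. Otherwise, Sauer's lemma gives

$$m^{3k}/2\le(e|Y|/V)^V\le(CL^5)^V,$$

which proves the claim.

**(c)** Let $b$ be the largest integer with $2b^2+2\le k$, and put $m=b^2$ and $w=1/(16m)$. For $0\le j<m$ and $0\le l<b$, set $s=2b\,(j\bmod b)+l$ and

$$\Pi(j,l)=\{(x,y):0<x<1,\ 0<y-(j+sx)/m<w\}.$$

These strips have area $w$ and lie in $Q=(0,1)\times(0,4)$. Two strips meet only if $|j-j'|\le|s-s'|$. If $s\ne s'$, their intersection has area at most $w/(16|s-s'|)$.

Fix one strip $\Pi(j,l)$, and a configuration consisting of one strip for each $j'$. Let $\Delta=|(j\bmod b)-(j'\bmod b)|$. There are three cases.

- If $\Delta=0$ and $j'\ne j$, then $|j-j'|\ge b>|s-s'|$, so the strips are disjoint.
- If $\Delta\ge1$, then $b\Delta\le|s-s'|\le3b\Delta$. At most $7\Delta$ indices in each residue class modulo $b$ give intersecting strips. Over all classes, the intersection areas sum to at most $7w/16$.
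- If $j'=j$ and the strips differ, the area is at most $w/16$.

Thus the intersections of $\Pi(j,l)$ with all strips of the configuration other than itself have total area at most $w/2$.

For $\mathbf l\in\{0,\dots,b-1\}^m$, let $u_{\mathbf l}=16\sum_j1_{\Pi(j,l_j)}$, which is a density. The preceding bound gives

$$\int u_{\mathbf l}^2\le24,\qquad\|u_{\mathbf l}-u_{\mathbf l'}\|_1\ge\int_{\{u_{\mathbf l'}=0\}}u_{\mathbf l}\ge\frac{\#\{j:l_j\ne l'_j\}}{2m}.$$

The density $(1-\varepsilon)1_Q/4+\varepsilon u_{\mathbf l}$ is a mixture of $2m+2$ uniform densities on triangles. Its $\chi^2$-divergence from $1_Q/4$ is at most $96\varepsilon^2$. Greedy selection gives at least $(\sqrt b/2)^m=e^{\Omega(k\log k)}$ vectors $\mathbf l$ at pairwise Hamming distance at least $m/2$. The corresponding densities are at least $\varepsilon/4$ apart. Apply Fano's inequality with $\varepsilon=c\min\{1,\sqrt{k\log k/n}\}$. ∎

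## Appendix B. Cells and Codes

### B.1 Proof of Lemma 5

There are no such cells if $\omega>1$, so let $\omega\le1$. After an affine map, $S$ is a fixed regular simplex of volume 1. Each $S'$ under consideration then has $|S\cap S'|\ge\omega$ and $|S'|\le1/\omega$.

The volume of a convex body is at most its inradius times its surface area. The surface area of $S\cap S'$ is at most that of $S$. Hence $S'$ contains a ball of radius $\varrho=c\omega$ centered at some $z\in S$.

For a vertex $y$ of $S'$, consider the cone with apex $y$ over the equatorial disk orthogonal to $y-z$. Its volume is $c\varrho^{d-1}\|y-z\|_2$, and this is at most $1/\omega$. So the vertex tuples of all the cells $S'$ lie in a cube of side $C\omega^{-d}$ in $\mathbb R^{d(d+1)}$.

Suppose two of these cells, $S'$ and $S''$, have corresponding vertices within distance $\xi=2\varrho\eta/(d+1)$. Points with the same barycentric coordinates in the two cells are then within $\xi$ of each other. The barycentric coordinates of either cell are $1/(2\varrho)$-Lipschitz, because they lie in $[0,1]$ on a ball of radius $\varrho$. So at any point of $S'\cup S''$, the two coordinate systems differ by at most $\eta/(d+1)$ in each coordinate.

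The set $(1\pm\eta)S'$ consists of the points whose $S'$-coordinates all exceed $\mp\eta/(d+1)$, and likewise for $S''$. Thus $S'$ and $S''$ are $\eta$-close, and hence equal.

Each subcube of diameter $\xi$ therefore holds at most one vertex tuple. The count is at most $(C\omega^{-d-1}/\eta)^{d(d+1)}\le(C/(\omega\eta))^a$. ∎

### B.2 Proof of Lemma 6

Let $e=(S,H)$ be the code of $R$. Then $S^-\subseteq R\subseteq S^+$, and

$$h(O_e\setminus I_e)\le H|S^+\setminus S^-|=2^{-i-2}H|S^-|\le p_i/4.$$

Together with $h(I_e)\le m(R)\le h(O_e)$, this proves the bounds on $h(I_e)$ and $h(O_e)$.

Since $4/5\le|S|/|R|\le5/4$, we have $2q/5<H|S|\le5q/4$. This leaves at most two values of $H$ for each $S$. It also gives

$$h(I_e\cap I_{e'})\le\min\{H,H'\}\,|S\cap S'|\le2q\cdot\mathrm{ov}(S,S').\qquad∎$$

## Appendix C. The Encoding Routine

### C.1 Proof of Lemma 7

Write $p=p_i$. By Cauchy–Schwarz and Lemma 6,

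$$\sum_{e,e'\in U}h(I_e\cap I_{e'})=\int\Big(\sum_{e\in U}1_{I_e}\Big)^2h\ge\Big(\frac{Mp}4\Big)^2.$$

So some $e\in U$ satisfies $\sum_{e'\in U}h(I_e\cap I_{e'})\ge Mp^2/16$.

By Lemmas 5 and 6, at most $(B/\omega)^a$ codes have overlap at least $\omega$ with $e$, where $B=C2^i$. Each contributes at most $p$ to the sum. Choose $\omega=B(32/(Mp))^{1/a}$, so that together they contribute at most $Mp^2/32$.

Every other code contributes at most $2q\omega$, and contributes nothing unless it is adjacent to $e$. The number of neighbors of $e$ is therefore at least

$$\frac{Mp^2}{64q\omega}=M\left(\frac{Mp^{a+1}}{32\,(64B2^i)^a}\right)^{1/a}\ge M(M/K)^{1/a}.$$

This number cannot exceed $M$, so every finite subset of $\mathcal V_i$ has size at most $K$. ∎

### C.2 Proof of Lemma 8

Let $T$ be independent and of size $t$. A member of $T$ is deleted only when it is selected, so ENC records $t$ integers $M_1>\dots>M_t\ge1$. These allow the run to be replayed: the selected code belongs to $T$ exactly when the current value of $|U|$ is one of them.

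Put $y_j=(K/M_j)^{1/a}$, so that $y_1\ge1$. For $j<t$, Lemma 7 gives $M_{j+1}\le M_j(1-1/y_j)$. Hence

$$y_{j+1}\ge y_j(1-1/y_j)^{-1/a}\ge y_j+1/a.$$

It follows that $y_j\ge j/a$. Equivalently, with $L=K(a/t)^a$,

$$M_j\le L\,(t/j)^a.$$

To count such sequences, give each positive integer $M$ the weight

$$w(M)=\frac tL\min\{1,(L/M)^2\},$$

and give a finite set of integers the product of the weights of its members. Comparison with an integral shows that $\sum_Mw(M)\le2t$. So the total weight of all finite sets is at most $e^{2t}$.

Each recorded set has weight at least

$$\Big(\frac tL\Big)^t\prod_{j=1}^t\Big(\frac jt\Big)^{2a}\ge\Big(\frac tL\Big)^te^{-2at}.$$

The number of independent $t$-sets is therefore at most

$$\Big(\frac{e^{2a+2}L}t\Big)^t\le\left(C4^{ia}\Big(\frac{2^i}{tq}\Big)^{a+1}\right)^t.$$

Finally, $t\log\frac1{tq}=ti+t\log\frac{e^{-i}}{tq}\le ti+e^{-i}/q$. ∎

## Appendix D. The Score and Fit Routines

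### D.1 Proof of Lemma 9

Replacing one sample changes $s(h)$ by at most $1/n$. By McDiarmid's inequality, $s(h)\le\mathbb Es(h)+\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$. By the coupling in Appendix A.3, it now suffices to show $\mathbb Es(h)\le C/(\theta\sqrt n)$ for samples $Y_1,\dots,Y_n$ drawn from $h$.

Symmetrization followed by contraction gives

$$\mathbb Es(h)\le2\,\mathbb E\sup_{\pi,\lambda,\tau}\left[\frac1{n\theta}\sum_j\sigma_j\big(\rho_{h,\pi,\lambda}(Y_j)-(1-\theta)\tau\big)-\frac12\mathbb E_\pi\mathrm{pen}\right].$$

The bracket is affine in $\pi$ and in $\lambda$ separately. We may therefore take $\pi$ to be a point mass and $\lambda\in\{0,1\}$. Define

$$D_{k,r}=\sup_{A\in\mathcal A(h,\mathcal G_{k,r})}\Big|\frac1n\sum_j\sigma_j1_A(Y_j)\Big|.$$

Then

$$\mathbb Es(h)\le\frac2\theta\left(\frac1{\sqrt n}+\mathbb E\sup_{k,r}\Big[D_{k,r}-\frac{C_0}2\sqrt{\frac{kv_r}n}\Big]\right).\tag{7}$$

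By the reverse symmetrization inequality and Theorem 1,

$$\mathbb ED_{k,r}\le2\,\mathbb E\sup_{A\in\mathcal A(h,\mathcal G_{k,r})}|\mu_n(A)-h(A)|+\frac1{\sqrt n}\le C_2\sqrt{\frac{kv_r}n}$$

for some $C_2=C_2(d)$. Set $C_0=2C_2+4$. Changing one pair $(\sigma_j,Y_j)$ changes $D_{k,r}$ by at most $2/n$. For $y\ge0$, McDiarmid's inequality gives

$$\Pr\Big[D_{k,r}-\frac{C_0}2\sqrt{\frac{kv_r}n}>y\Big]\le e^{-2kv_r}e^{-ny^2/2}.$$

Since $v_r\ge r+1$, the factors $e^{-2kv_r}$ sum to less than 1. The expectation on the right of (7) is thus at most $C/\sqrt n$. ∎

### D.2 Proof of Lemma 10

We first show that every finitely supported $\pi$ admits a density $u_\pi$ with

$$\mathbb E_{h\sim\pi}\mathrm{TV}(h,u_\pi)\le\mathbb E_{h\sim\pi}b(h).\tag{8}$$

For $x\in\mathbb R^d$ and $y>0$, let $F(x,y)=\pi\{g:g(x)>y\}$. This function takes finitely many values, is nonincreasing in $y$, and satisfies $\iint F=1$. The function

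$$G(\tau)=\iint\min\{F,\tau\}-\tau$$

is concave on $[0,1]$ and vanishes at both endpoints, so $G\ge0$.

Let $\tau>0$ be the largest value of $F$ for which $\{F\ge\tau\}$ has measure at least 1. Such a value exists because $F\le1$ and $\iint F=1$. Up to null sets, $\{F>\tau\}$ and $\{F\ge\tau\}$ are the regions under two integrable functions. The first has integral below 1, and the second has integral at least 1. Let $u_\pi$ be their convex combination with integral 1. Then $F\ge\tau$ below the graph of $u_\pi$, and $F\le\tau$ above it. Hence

$$\mathbb E_{h\sim\pi}\mathrm{TV}(h,u_\pi)=\iint_{y>u_\pi(x)}F=G(\tau).$$

Now draw $h\sim\pi$ and $\lambda,\zeta$ uniformly from $[0,1]$, all independently. Put $\tau'=(1-\theta)\tau+\theta\zeta$, and abbreviate the rank and the test by $\rho$ and $\varphi$. For each $x$, the following hold.

- The rank $\rho(x)$ is uniform on $[0,1]$.
- For each $y>0$, almost surely, $h(x)>y$ exactly when $\rho(x)\le F(x,y)$.
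- The test satisfies $\varphi(x)=\Pr_\zeta[\rho(x)\le\tau']$.

Consequently,

$$\mathbb E\varphi(x)=\mathbb E\tau',\qquad\mathbb E[\varphi(x)h(x)]=\mathbb E\int_0^\infty\min\{F(x,y),\tau'\}\,dy.$$

By the definition of the score and the concavity of $G$,

$$\mathbb E_\pi[s(h)+\mathrm{pen}(h)]\ge\mathbb E\Big[\int\varphi\,h-\int\varphi\,d\mu_n\Big]=\mathbb EG(\tau')\ge(1-\theta)G(\tau).$$

This proves (8).

Enumerate $\mathcal G$ as $h_1,h_2,\dots$. For each $J$, consider the vectors in $\mathbb R^J$ that dominate $(\mathrm{TV}(h_j,u))_{j\le J}$ for some density $u$. They form a convex, upward-closed set. If $(b(h_j))_{j\le J}$ lay outside its closure, a separating hyperplane would have a nonnegative normal. Normalizing it would give a distribution $\pi$ that violates (8). So there is a density $u_J$ with $\mathrm{TV}(h_j,u_J)\le b(h_j)+1/J$ for all $j\le J$.

By Komlós's theorem, the Cesàro means of a subsequence of $(u_J)$ converge almost everywhere to some $u_\infty\ge0$. Convexity and Fatou's lemma give $\int u_\infty\le1$ and $\int(h-u_\infty)_+\le b(h)$ for every $h\in\mathcal G$. Adding a nonnegative function to bring the integral to 1 preserves the latter inequalities and yields the required density. ∎
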